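\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\fs}{f^\star}

\title{Majority Certificates of Optimal Size and Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal parameters of the majority-certificates lemma, answering a question of Aaronson and Drucker. The lemma states that every member of a class of $2^s$ Boolean functions on $\{0,1\}^n$ is the majority of $O(n)$ members, each singled out by $O(s)$ labeled points. We show that with certificates of size $k$ the optimal number is $\Theta(n/\log(k/s))$, and that the optimal total size is $\Theta(ns)$. The lower bound holds for \emph{every} verifier that queries untrusted members of the class, even one that is adaptive, nondeterministic, and has $2^{n/2}$ bits of trusted advice. The upper bound extends to real-valued classes, with the fat-shattering dimension $d$ in place of $s$, which saves a factor of $n$ over the real-valued lemma of Aaronson and Drucker. We further show that isolating a single real-valued function to accuracy $\eps$, from labels checked to tolerance $\alpha\le\eps/d$, takes essentially $2^{\Theta(\alpha dn/\eps)}$ points in the worst case. Thus the bound on the recursive teaching dimension by the VC dimension has no noise-tolerant analogue for regression.
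\end{abstract}

\section{Introduction}\label{sec:intro}
Describing a function by a few labeled examples is a basic task in learning theory. Its difficulty depends on how far the receiver of the examples can be trusted. In sample compression, the receiver runs an agreed reconstruction rule. In teaching, the receiver may choose \emph{any} consistent hypothesis from the class, and then a few examples need not suffice: to separate the zero function from all indicators of singletons, one must label the whole domain.

Aaronson and Drucker \cite{AD} discovered that an ensemble of untrusted receivers does much better. Let $\cF$ be a class of at most $2^s$ Boolean functions on $\{0,1\}^n$. Their \emph{majority-certificates lemma} expresses any $\fs\in\cF$ as the pointwise majority of $O(n)$ functions, each of which is the only member of $\cF$ consistent with some $O(s)$ labeled points. They also proved a version for real-valued classes of fat-shattering dimension $d$, which for constant accuracy uses $O(n)$ certificates of size $O(nd)$. That version is the main tool in their proof that $\mathsf{BQP/qpoly}\subseteq\mathsf{QMA/poly}$. They asked whether the size or the number of the certificates can be improved, or whether these parameters are essentially optimal \cite[Section 9]{AD}.

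\paragraph{Main results.}
We settle this question for $\log^2n\le s\le2^{n/16}$. Table~\ref{table} compares our bounds with the earlier ones. The answer is governed by one quantity. Certificates of sizes $k_1,\dots,k_m$, each between $Cs$ and $2^{s/C}$ for an absolute constant $C$, suffice for every class and target precisely when
\begin{equation}\label{eq:budget}
\sum_{i=1}^m\log\frac{k_i}{s}\ \gtrsim\ n ,
\end{equation}
where the necessary and the sufficient conditions differ by a constant factor. So with certificates of size $k$, the optimal number is $\Theta(\lceil n/\log(k/s)\rceil)$. When $s$ is polynomial in $n$, certificates of polynomial size reduce the number from $O(n)$ to $O(n/\log n)$, and no further. The total size $O(ns)$ cannot be reduced at all (Corollary~\ref{cor:boolean}).

For the upper bound we adapt the agnostic compression scheme of Attias, Hanneke, Kontorovich and Sadigurschi \cite{AHKS}. Their idea is to judge a weak learner by cut-offs that follow the target from point to point, and to use median boosting to meet all the cut-offs at once. We boost entire version spaces in the same way. This proves sufficiency of \eqref{eq:budget} for real-valued classes, with $d$ in place of $s$ (Theorem~\ref{thm:upper}).

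Our main result is the converse, which is not restricted to majority votes (Theorem~\ref{thm:lower}). Consider any procedure that must determine $\fs(x)$ from trusted advice and from queries to members of $\cF$ supplied by an untrusted prover. The queries may be adaptive, and the prover may choose the functions after seeing $x$. We show that an inequality of the form \eqref{eq:budget} still holds, where $k_i$ counts the queries to the $i$th function. The majority-certificates lemma is therefore a query-optimal way to use untrusted hypotheses.

Finally, the certificates of \cite{AD} \emph{isolate} a function, whereas our real-valued certificates do not. We find the cost of isolation, up to a constant factor in the exponent (Theorem~\ref{thm:isolation}). For any fixed positive tolerance, even the easiest member of a class of constant dimension can require a certificate of size $2^{\Omega(n)}$.

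\paragraph{Related work.}
Median boosting is due to K\'egl \cite{Kegl}. It was applied to realizable compression in \cite{HKS} and, with changing cut-offs, to agnostic compression in \cite{AHKS}. Like the binary scheme of Moran and Yehudayoff \cite{MY}, these schemes have size roughly the product of the primal and dual dimensions. Cai et al.\ \cite{Cai} recently obtained binary compression of near-quadratic size in the VC dimension. All of these schemes rely on a fixed reconstruction rule. Lower bounds for boosting, such as Freund's \cite{Freund}, fix the accuracy of the weak hypotheses, while here accuracy can be bought with a larger certificate.

Every finite class of VC dimension $d$ has a member that is isolated by a number of points depending only on $d$ \cite{CCT}. In fact $O(d^2)$ points suffice \cite{HWLW}, and a recent preprint shows that this is tight \cite{RTD}. Bays, Kaplan and Simon \cite{BKS} built on \cite{CCT} to write every concept as a majority of boundedly many such concepts. We know of no earlier published lower bound matching the parameters of \cite{AD}. Aaronson and Drucker also asked a separate question about the tolerance in their real-valued lemma. We do not try to optimize the tolerance in Theorem~\ref{thm:upper}.

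\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Setting}&\textbf{Quantity}&\textbf{Bound}&\textbf{Reference}\\
\hline\hline
Boolean, majority&number, at size $O(s)$&$O(n)$&\cite{AD}\\
&number, at size $k$&$\Theta(\lceil n/\log(k/s)\rceil)$&This work\\
&total size&$\Theta(ns)$&This work\\
\hline
Boolean, any verifier&queries&$\Omega(ns)$&This work\\
\hline
Real-valued, constant $\eps$&total size&$O(n^2d)$&\cite{AD}\\
Real-valued, median&total size&$\Theta(nd)$&This work\\
Real-valued, mean&total size&$\widetilde\Theta(nd/\eps^2)$&This work\\
\hline
\end{tabular}
\caption{\textbf{Worst-case bounds for certifying a target on $2^n$ points.} Boolean classes have at most $2^s$ members. For real-valued classes, $\eps$ is the accuracy and $d$ is the fat-shattering dimension at a scale proportional to $\eps$. The notation $\widetilde\Theta$ hides powers of $\log(1/\eps)$ only. Parameter ranges are given in the theorems.}
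\label{table}
\end{table}

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$. The domain $\cX$ has $N\ge2$ points, and $n=\log N$. We fix a class $\cF\subseteq[0,1]^\cX$, a target $\fs\in\cF$ and an accuracy $\eps\in(0,1/2]$. Given positive weights, the \emph{weighted median} of $y_1,\dots,y_m$ is the least $y_j$ such that the values at most $y_j$ carry at least half of the weight. On bits, it is a weighted majority vote.

\paragraph{Certificates.}
A \emph{certificate} is a triple $c=(f,T,\alpha)$ with a center $f\in\cF$, a nonempty set $T\subseteq\cX$, and a tolerance $\alpha\ge0$. Its \emph{size} is $|T|$, and its version space is
\[
\cF[c]=\{g\in\cF:\ |g(x)-f(x)|\le\alpha\ \text{ for all }x\in T\}.
\]
Certificates $c_1,\dots,c_m$ \emph{$\eps$-certify} $\fs$ by a rule $\Phi$, such as a weighted median or the mean, if
\[
|\Phi(g_1(x),\dots,g_m(x))-\fs(x)|\le\eps
\qquad\text{for all }x\in\cX\text{ and all }g_i\in\cF[c_i].
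\]
A certificate is \emph{$\eps$-isolating} if $\|g-f\|_\infty\le\eps$ for all $g\in\cF[c]$. For Boolean classes and majority votes we take $\alpha=0$ and omit $\eps$.

\paragraph{Verifiers.}
For the lower bound we use a more general model, in which $\cF$ is Boolean. A \emph{transcript} consists of a bit $b$ and a finite list of functions $a_i:T_i\to\{0,1\}$, defined on nonempty sets $T_i\subseteq\cX$. It records that the $i$th untrusted function was queried on $T_i$ and answered $a_i$, and that the output was $b$. It is \emph{realizable} if each $a_i$ extends to a member of $\cF$.

A \emph{verifier} $V$ assigns to each $x\in\cX$ a set $V(x)$ of accepted transcripts. It \emph{verifies $\fs$ in $\cF$} if, for every $x$, the set $V(x)$ contains a realizable transcript, and all realizable transcripts in $V(x)$ have output $\fs(x)$.

\begin{remark}
An adaptive or nondeterministic query algorithm defines a verifier: let $V(x)$ consist of its non-rejecting runs on input $x$. Some limit on the advice is needed, since a verifier that stores the truth table of $\fs$ makes no queries. We therefore fix a family $\cV$ of verifiers in advance, and allow $V\in\cV$ to be chosen with full knowledge of $\cF$ and $\fs$. This amounts to $\log|\cV|$ bits of trusted advice.
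\end{remark}

\paragraph{Complexity measures.}
A set $A\subseteq\cX$ is $\gamma$-shattered by $\cF$ if there is $r:A\to\mathbb R$ such that, for each $A'\subseteq A$, some $f\in\cF$ has $f\ge r+\gamma$ on $A'$ and $f\le r-\gamma$ on $A\setminus A'$. The largest size of such a set is $\fat(\cF,\gamma)$. For a Boolean class this is at most the VC dimension, and hence at most $\log|\cF|$.

A \emph{partial class} $\cH\subseteq\{0,1,*\}^Z$ shatters $A\subseteq Z$ if every pattern in $\{0,1\}^A$ occurs in $\cH$. Its VC dimension is the largest size of a shattered set. Let $\sh(\cH)$ be the number of shattered sets, and let $\cH_{z=b}=\{h\in\cH:h(z)=b\}$. We use the standard inequality
\begin{equation}\label{eq:split}
\sh(\cH)\ \ge\ \sh(\cH_{z=0})+\sh(\cH_{z=1}).
\end{equation}
Indeed, a set shattered by either subclass omits $z$ and is shattered by $\cH$. If both subclasses shatter $A$, then $\cH$ also shatters $A\cup\{z\}$.

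\section{Majority Certificates for Real-Valued Function Classes}\label{sec:upper}
In this section we show that \eqref{eq:budget} is sufficient, with the fat-shattering dimension in place of $s$.

\begin{theorem}[Certificates of prescribed sizes]\label{thm:upper}
There is an absolute constant $C$ such that the following hold for every integer $d\ge\max\{1,\fat(\cF,\eps/8)\}$.
\begin{enumerate}
\item[(a)] Let $k_1,\dots,k_m\ge Cd$ satisfy $\sum_i\log(k_i/d)>8n$. There are certificates of sizes at most $k_i$ and tolerances $\eps/(Cd\log^2(k_i/d))$ that $\eps$-certify $\fs$ by the median with weights $\log(k_i/d)$.
\item[(b)] There are $\lceil4n/\eps\rceil$ certificates of size at most $C(d/\eps)\log^2(1/\eps)$ and tolerance $\eps/(Cd\log^2(1/\eps))$ that $\eps$-certify $\fs$ by the mean.
\end{enumerate}
\end{theorem}

The proof is by boosting, with the following objects in the role of weak learners.

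\begin{definition}[Weak certificates]
The \emph{unsafe set} of a certificate $c$ is
\[
U_\eps(c)=\{x\in\cX:\ |g(x)-\fs(x)|>\eps\ \text{ for some }g\in\cF[c]\}.
\]
We call $c$ \emph{$(\eps,\delta)$-weak} for a distribution $\mu$ on $\cX$ if $\mu(U_\eps(c))\le\delta$.
\end{definition}

\begin{algorithm}[H]
\caption{Boosting Weak Certificates}\label{alg}
\textbf{Input:} $\cF\subseteq[0,1]^\cX$ and $\fs\in\cF$.\\
\textbf{Parameters:} accuracy $\eps$, error levels $\delta_1,\dots,\delta_m$, weights $w_1,\dots,w_m$.\\
\textbf{Initialize:} $W_0(x)\leftarrow1$ for all $x\in\cX$.\\
For $i=1,\dots,m$:
\begin{enumerate}
\item Let $\mu_i$ be the distribution proportional to $W_{i-1}$.
\item Choose an $(\eps,\delta_i)$-weak certificate $c_i$ for $\mu_i$, using Lemma~\ref{lem:weak}.
\item Set $W_i(x)\leftarrow2^{w_i}W_{i-1}(x)$ for $x\in U_\eps(c_i)$, and $W_i(x)\leftarrow W_{i-1}(x)$ otherwise.
\end{enumerate}
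\textbf{Output:} $c_1,\dots,c_m$.
\end{algorithm}

\paragraph{The challenge beyond sample compression.}
The weak learners of \cite{AHKS} come from generalization from interpolation: each function that meets the cut-offs on a random sample nearly meets them on most of the domain. We need more, namely that the \emph{union} of the error sets of all these functions is small. For singletons, that union is everything outside the sample. We therefore move the center of the certificate away from $\fs$, adopting one error at a time, and use the interpolation bound to limit the number of moves. This walk is related to the safe winnowing of \cite{AD} and to the alternation argument of \cite{CS}.

We need a two-sample interpolation bound, in the manner of \cite{AB,AHKS}, that is linear in $d$. It is proved in Appendix~\ref{app}. Say that $f$ is \emph{near} at $x$ if $|f(x)-\fs(x)|\le\eps/4$, and \emph{far} at $x$ if $|f(x)-\fs(x)|\ge3\eps/4$.

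\begin{lemma}[Interpolation]\label{lem:interp}
Let $d\ge\max\{1,\fat(\cF,\eps/4)\}$ be an integer and $\delta\in(0,1/2]$. Put $t=\lceil1024\,d\log^2(1/\delta)\rceil$ and $M=\lceil2t/\delta\rceil$. Let $A,B\sim\mu^M$ be independent. With probability at least $3/4$, no $f\in\cF$ is near at all entries of $B$ and far at $t$ or more entries of $A$.
\end{lemma}

\begin{lemma}[Existence of weak certificates]\label{lem:weak}
With $t$ and $M$ as above, every distribution $\mu$ has an $(\eps,\delta)$-weak certificate of tolerance $\alpha=\eps/(4t)$ and size at most $M+t=O\big((d/\delta)\log^2(1/\delta)\big)$.
\end{lemma}

\begin{proof}
Suppose that every certificate with these parameters has an unsafe set of mass greater than $\delta$. Draw $B$ and $A=(z_1,\dots,z_M)$, and start from the certificate $(\fs,B,\alpha)$. Read $z_1,z_2,\dots$ in order. If $z_j$ is unsafe for the current certificate $c=(f,T,\alpha)$, choose $g\in\cF[c]$ with $|g(z_j)-\fs(z_j)|>\eps$, and \emph{move} to $(g,T\cup\{z_j\},\alpha)$. Stop after $t$ moves.

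Until we stop, each entry causes a move with conditional probability greater than $\delta$. Since $M\delta\ge2t$, the Chernoff bound shows that $t$ moves occur with probability at least $1-e^{-t/4}>1/2$. Once a point is in $T$, each later move changes the value of the center there by at most $\alpha$, and $t\alpha=\eps/4$. So after $t$ moves the center is near on all of $B$, and far at the $t$ entries of $A$ that caused the moves. This contradicts Lemma~\ref{lem:interp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} We use the potential argument of \cite{FS}. Round $i$ of Algorithm~\ref{alg} multiplies $\sum_xW_{i-1}(x)$ by at most $1+\delta_i2^{w_i}$. Bounding $W_m(x)$ by the final sum gives, for every $x$,
\begin{equation}\label{eq:boost}
\sum_{i:\ x\in U_\eps(c_i)}w_i\ \le\ n+\sum_{i=1}^m\log(1+\delta_i2^{w_i}).
\end{equation}

For (a), take $\delta_i=\sqrt{d/k_i}$ and $w_i=\log(1/\delta_i)=\frac12\log(k_i/d)$. The right side of \eqref{eq:boost} is $n+m$. The total weight exceeds $4n$, and it is at least $4m$ if $C\ge256$. Hence the certificates that are unsafe at $x$ carry less than half of the weight. Whichever $g_i\in\cF[c_i]$ are chosen, more than half of the weight is on values within $\eps$ of $\fs(x)$, and so the weighted median is within $\eps$ of $\fs(x)$.

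For (b), run the algorithm with accuracy $\eps/2$, $\delta_i=\eps/12$, $w_i=1$ and $m=\lceil4n/\eps\rceil$. By \eqref{eq:boost}, at most $n+\eps m/4\le\eps m/2$ certificates are unsafe at $x$. They contribute at most $\eps/2$ to the error of the mean, and the others contribute at most $\eps/2$.

\emph{Size.} In (a), Lemma~\ref{lem:weak} gives size $O((d/\delta_i)\log^2(1/\delta_i))$. This is at most $d/\delta_i^2=k_i$ when $C$ is large. The size in (b) and both tolerances follow from the same lemma, since lowering a tolerance only shrinks the version space.
\end{proof}

\section{Smaller Certificates Are Impossible}\label{sec:lower}
Throughout this section $\cX=\{0,1\}^n$. We first prove a lower bound for arbitrary verifiers, and then specialize it to majorities and means.

\subsection{Arbitrary Verifiers}
For a given $s$, call a transcript \emph{cheap} if
\[
\sum_i\log\Big(1+\frac{|T_i|}{s}\Big)<\frac n{512}
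\qquad\text{and}\qquad
\max_i|T_i|\le2^{s/128}.
\]

\begin{theorem}[Lower bound for verifiers]\label{thm:lower}
Let $n$ be sufficiently large, let $s$ be an integer with $\log^2n\le s\le2^{n/16}$, and let $\cV$ be any family of at most $2^{2^{n/2}}$ verifiers. There are a Boolean class $\cF$ with $|\cF|\le2^s$ and a target $\fs\in\cF$ with the following property. If $V\in\cV$ verifies $\fs$ in $\cF$, then for some $x$ no realizable transcript in $V(x)$ is cheap. In particular, each of them has $\sum_i|T_i|=\Omega(ns)$.
\end{theorem}

The last assertion follows from $\log(1+y)\le2y$ and $2^{s/128}\ge ns$.

A natural first attempt is to surround $\fs$ by $2^s$ independent copies with noise rate $\eta$. This gives a weaker bound: about $s/\eta$ points isolate $\fs$, and alternatively about $n/\log(1/\eta)$ copies vote correctly everywhere. We instead arrange many noise rates in a tree, so that the values at each point form a broadcast process \cite{EKPS}. Accurate functions are then expensive to distinguish from their children, and functions that are cheap to distinguish are noisy. To handle the advice, we use a random subset of the domain, as in time--space lower bounds for inverting permutations \cite{DTT}.

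\begin{proof}
\emph{The class.} Let $u=\lfloor s/16\rfloor\ge s/32$ and $J=\lfloor\log u\rfloor$. For $0\le j\le J$ define
\[
\eta_j=2^{-2^j},\qquad K_j=u\,2^{2^j-j},\qquad
\beta_j=2^{j+1}+\big\lceil2^{1-j}u+\log(ns)\big\rceil .
\]
The integers $K_j$ are nondecreasing. Since $2^j-j\ge2^{j-1}$ and $2^J>u/2$,
\begin{equation}\label{eq:K}
K_j\ge u\,2^{2^{j-1}}\qquad\text{and}\qquad K_J\ge2^{u/4}\ge2^{s/128}.
\end{equation}
Take a rooted tree whose leaves have height $0$ and whose root has height $J+1$. Each node of height $j+1$ has $2^{\beta_j}$ children. Using $\log n\le\sqrt s$, for large $n$ we have
\[
\sum_{j=0}^J\beta_j\le8u+(\log s)(\sqrt s+\log s+1)\le s-1,
\]
so the tree has at most $2^s$ nodes.

Attach a random function $F_v:\cX\to\{0,1\}$ to each node $v$. At the root it is uniform, and we call it $\fs$. At a node of height $j\le J$, it is obtained from the function of the parent by flipping each value independently with probability $\eta_j$. Let $\cF$ be the set of all the $F_v$. The \emph{column} at $x$ is the vector $(F_v(x))_v$. The $N$ columns are independent and identically distributed.

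\emph{The tree is rich.} Call the outcome \emph{rich} if the following hold for every node $v$ of height $j+1$, $0\le j\le J$, and every nonempty $T\subseteq\cX$ with $|T|\le K_j$.
\begin{itemize}
\item Every pattern on $T$ that differs from $F_v$ in at most one point is realized by a child of $v$.
\item If $j=0$, every pattern on $T$ is realized by a child of $v$.
\end{itemize}
Each requirement prescribes the flips of a child on $T$. Since $\eta_0=1/2$, and $1-\eta\ge4^{-\eta}$ for $\eta\le1/2$, a given child meets a given requirement with probability at least
\[
\eta_j(1-\eta_j)^{K_j}\ \ge\ 2^{-2^j-2^{1-j}u}.
\]
Put $y=2^{2^j}ns$. By the choice of $\beta_j$, all children fail with probability at most $e^{-y}$. There are at most $(2N)^{K_j}\le2^{y/8}$ requirements at $v$, so one of them fails with probability at most $2^{-y}\le2^{-2ns}$. A union bound over the nodes shows that the outcome is rich with probability at least $1/2$.

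\emph{Forging a transcript.} Fix $V\in\cV$. A \emph{candidate} for $x$ is a cheap transcript $(b,a_1,\dots,a_m)\in V(x)$, together with nodes $v_1,\dots,v_m$, such that
\begin{enumerate}
\item[(i)] $a_i$ agrees with $F_{v_i}$ on $T_i\setminus\{x\}$ for all $i$;
\item[(ii)] $a_i(x)=a_{i'}(x)$ whenever $v_i=v_{i'}$ and $x\in T_i\cap T_{i'}$.
\end{enumerate}
These conditions do not involve the column at $x$. Let $j_i$ be the least $j$ with $|T_i|\le K_j$, which exists by \eqref{eq:K}. Call the index $i$ \emph{rigid} if $x\in T_i$, $j_i\ge1$, and $v_i$ has height at most $j_i$. Say that the column at $x$ \emph{defeats} the candidate if
\[
\fs(x)\ne b\qquad\text{and}\qquad F_{v_i}(x)=a_i(x)\ \text{ for every rigid }i.
\]

If the outcome is rich and some candidate is defeated, then $V$ does not verify $\fs$. To see this, we extend each $a_i$ to a member of $\cF$. If $i$ is rigid or $x\notin T_i$, use $F_{v_i}$. If $j_i=0$, some leaf realizes $a_i$. In the remaining case $v_i$ has height $j+1$ for some $j\ge j_i$. Then $|T_i|\le K_j$, and $a_i$ differs from $F_{v_i}$ at most at $x$, so a child of $v_i$ realizes $a_i$. Thus $V(x)$ contains a realizable transcript with the wrong output.

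Next we bound the probability that a random column defeats a fixed candidate. For a rigid $i$, \eqref{eq:K} gives $|T_i|>K_{j_i-1}\ge u\,2^{2^{j_i-2}}$. Hence
\[
\log\frac1{\eta_{j_i}}=2^{j_i}\le4\log\frac{32|T_i|}{s}\le128\log\Big(1+\frac{|T_i|}{s}\Big).
\]
Reveal the column one node at a time, from the root down. The root differs from $b$ with probability $1/2$. If $i$ is rigid, then $v_i$ is not the root, and it takes either value with conditional probability at least $\eta_{j_i}$. By (ii), no node is required to take two different values. As the transcript is cheap, the candidate is defeated with probability at least
\begin{equation}\label{eq:defeat}
\frac12\prod_{i\text{ rigid}}\eta_{j_i}\ \ge\ 2^{-1-n/4}=:p .
\end{equation}

\emph{Many independent attempts.} Let $E_V$ be the event that the outcome is rich, $V$ verifies $\fs$, and every $V(x)$ contains a cheap realizable transcript. Put $\rho=2^{-n/8}$. For large $n$, a cheap transcript satisfies
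\begin{equation}\label{eq:total}
\sum_i|T_i|\le s\prod_i\Big(1+\frac{|T_i|}s\Big)\le s\,2^{n/512}\le\frac1{2\rho}.
\end{equation}
Independently of the columns, form $Y\subseteq\cX$ by including each point independently with probability $\rho$. Call $x\in Y$ \emph{answerable} if it has a candidate whose sets $T_i$ all avoid $Y\setminus\{x\}$. The number $Q$ of answerable points depends only on $Y$ and the columns outside $Y$.

First fix an outcome in $E_V$. For each $x$, a cheap realizable transcript and the nodes realizing it form a candidate. By \eqref{eq:total}, with probability at least $\rho/2$ over $Y$, the point $x$ is in $Y$ and this candidate avoids $Y\setminus\{x\}$. So $Q$ has mean at least $\rho N/2$. Since $Q\le N$, we get $Q\ge\rho N/4$ with probability at least $\rho/4$.

Now instead condition on $Y$ and the columns outside $Y$. For each answerable $x$, fix a candidate that avoids $Y\setminus\{x\}$. The columns in $Y$ are still independent, so by \eqref{eq:defeat} the probability that none of these candidates is defeated is at most $e^{-pQ}$. On $E_V$ none is defeated. Combining the two estimates,
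\[
\frac\rho4\,\Pr[E_V]\ \le\ \Pr\Big[E_V\text{ and }Q\ge\frac{\rho N}4\Big]\ \le\ e^{-p\rho N/4}=\exp\big(-2^{5n/8-3}\big).
\]
For large $n$, the sum of $\Pr[E_V]$ over the at most $2^{2^{n/2}}$ verifiers is less than $1/2$. Hence some rich outcome lies in no $E_V$, and it has the required property.
\end{proof}

\subsection{Majorities and Means}
We can now answer the question of \cite{AD}.

\begin{corollary}[Optimal parameters of the Boolean lemma]\label{cor:boolean}
Let $n$ be sufficiently large and $\log^2n\le s\le2^{n/16}$.
\begin{enumerate}
\item[(a)] There are a Boolean class with at most $2^s$ members and a target such that, whenever certificates of sizes $k_1,\dots,k_m\le2^{s/256}$ certify the target by a weighted majority,
$\sum_i\log(1+k_i/s)\ge n/1024$.
\item[(b)] In the worst case over Boolean classes with at most $2^s$ members and over targets, the least total size of certificates that certify by majority is $\Theta(ns)$. For $C's\le k\le2^{s/256}$, where $C'$ is an absolute constant, the least number of such certificates of size at most $k$ is $\Theta(\lceil n/\log(k/s)\rceil)$. Both statements hold whether or not the certificates must be isolating.
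\end{enumerate}
\end{corollary}

Some upper limit on the sizes is necessary, because $2^s$ points isolate the target itself.

\begin{proof}
(a) A list of labeled sets $T_i$ and a weighted majority rule define a verifier. On input $x$ it queries the $i$th function on $T_i\cup\{x\}$, checks the labels on $T_i$, and outputs the vote at $x$. Let $\cV$ consist of these verifiers for all lists of total size at most $2^{n/8}$. Such a list is described by $O(n2^{n/8})$ bits, and there are at most $2^{(m+1)^2}$ threshold functions of $m\le2^{n/8}$ bits. So $|\cV|\le2^{2^{n/2}}$, and we take the class from Theorem~\ref{thm:lower}.

Suppose that the inequality fails. As in \eqref{eq:total}, the total size is at most $2^{n/8}$, so the corresponding verifier is in $\cV$. It verifies $\fs$, and it makes at most $2k_i\le2^{s/128}$ queries to the $i$th function. Since $\log(1+2y)\le2\log(1+y)$, all its transcripts are cheap. This is a contradiction.

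(b) The lower bounds follow from (a), using $2^{s/256}\ge ns$ for the total size. For the upper bounds, apply Theorem~\ref{thm:upper}(a) with $d=s$ and $k_i=k-s$, so that the weights are equal. To make a certificate isolating, proceed as in \cite{AD}: while its version space disagrees at some point, add that point with the less popular label. This adds at most $s$ points and only shrinks the version space. Taking $k=C's$ gives total size $O(ns)$.
\end{proof}

The hard class has fat-shattering dimension at most $s$ at every scale. So Theorem~\ref{thm:upper}(a) is also optimal for real-valued classes, in the same range of parameters. For the mean, we match Theorem~\ref{thm:upper}(b) up to a factor of $\log^3(1/\eps)$.

\begin{corollary}[Lower bound for the mean]\label{cor:mean}
There is a constant $C$ such that, for $n\ge C$, $2n\le d\le2^{n/C}$ and $2^{-n/C}\le\eps\le1/8$, some target in a Boolean class of VC dimension at most $d$ can be $\eps$-certified by the mean only with total size $\Omega\big(nd/(\eps^2\log(1/\eps))\big)$.
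\end{corollary}

\begin{proof}
Let $s=\lfloor d/2\rfloor$, and split $\cX$ into two halves. On the first, place the class and target of Corollary~\ref{cor:boolean}(a) for $n-1$. In the second, fix a set $S$ of $\lfloor s/(4\eps)\rfloor\ge2s$ points, and take the indicators of all subsets of $S$ of size at most $s$, with target $0$. The product of the two classes has VC dimension at most $2s$. Suppose that $m$ certificates of average size $\bar k$ $\eps$-certify its target by the mean.

A certificate of size at most $|S|-s$ admits a function with exactly $s$ ones in $S$. If half of the certificates were this small, some choice of functions would have a mean whose average over $S$ is at least $s/(2|S|)\ge2\eps$. Hence $\bar k\ge|S|/4\ge s/(32\eps)$.

We may assume $\bar k\le2^{n/8192}$, since otherwise the claim holds for large $C$. At any point and for any choice of functions, at most $\eps m$ of them are wrong. So the $m'=\lfloor2\eps m\rfloor+1$ smallest certificates certify the target by majority, and each has size at most $2\bar k$. Restrict them to the first half, adding a point labeled by the center to any that becomes empty. Corollary~\ref{cor:boolean}(a) gives
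\[
m'\log(1+2\bar k/s)\ge(n-1)/1024 .
\]
Our bound on $\bar k$ forces $m'\ge2$, and hence $m'\le4\eps m$. Therefore $m\bar k=\Omega\big((ns/\eps)\cdot y/\log(1+2y)\big)$ for $y=\bar k/s\ge1/(32\eps)$. The last factor is increasing in $y$, which proves the claim.
\end{proof}

\begin{remark}\label{rem:dual}
The class in Corollary~\ref{cor:boolean}(a) has VC dimension at most $s$ and dual VC dimension at most $n$. So in this range, the product of the primal and dual dimensions that appears in \cite{MY,HKS,AHKS} is a worst-case lower bound for certificates. With $s=\lceil\log^2n\rceil$, certificates need $2^{\Omega(\sqrt s)}$ points, although the class has a compression scheme of size $O(s^2\log^2s)$ \cite{Cai}.
\end{remark}

\section{Isolating Certificates for Real-Valued Function Classes}\label{sec:isolation}
For Boolean classes of VC dimension $d$, isolation costs only $O(d^2)$ additional points \cite{HWLW}. We now show that for real-valued classes the cost is a power of the domain size, with an exponent proportional to the tolerance.

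\begin{theorem}[The size of isolating certificates]\label{thm:isolation}
Let $d\ge4$ be an integer and $0<\alpha\le\eps/d$.
\begin{enumerate}
\item[(a)] Suppose $\fat(\cF,\eps/8)\le d$. For every $f_0\in\cF$ and nonempty $B\subseteq\cX$, there is an $\eps$-isolating certificate $(f,T,\alpha)$ with $B\subseteq T$, $|f-f_0|\le\eps/4$ on $B$, and
\[
|T|\le|B|+\frac\eps\alpha\Big(\frac{5N}\eps\Big)^{8\alpha d/\eps}.
\]
\item[(b)] On every domain of size $N$ there is a nonempty class, with fat-shattering dimension at most $d$ at every positive scale, in which all $\eps$-isolating certificates of tolerance $\alpha$ have size at least $N^{\alpha d/(16\eps)}-6\eps/\alpha$.
\end{enumerate}
\end{theorem}

In particular, when $d$ and $1/\eps$ are polynomial in $n$, isolating certificates of polynomial size are guaranteed exactly for $\alpha=O(\eps\log n/(dn))$. Part (a) extends the safe winnowing lemma of \cite{AD} by using many-way splits. Its proof combines the separating trees of Mendelson and Vershynin \cite{MV} with a grid of labels, as in the reduction from regression to classification in \cite{AHKS}.

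\begin{proof}
(a) Put $t=\lfloor\eps/(4\alpha)\rfloor\ge\eps/(8\alpha)$ and $R=\lfloor(5N/\eps)^{d/t}\rfloor+1$. It suffices to find a certificate as claimed with $|T|\le|B|+tR$. Suppose there is none. We build a tree of depth $t$ with root $(f_0,B)$. At a node $(f,T)$ of depth less than $t$, choose successively, for $r=1,\dots,R$, a point $x_r$ and a function $g_r\in\cF$ such that
\[
|g_r-f|\le\alpha\ \text{ on }T\cup\{x_1,\dots,x_{r-1}\},\qquad |g_r(x_r)-f(x_r)|>\eps .
\]
The children of the node are $(g_r,T\cup\{x_1,\dots,x_R\})$. These choices are possible because all sets involved have size at most $|B|+tR$, and all centers are within $t\alpha\le\eps/4$ of $f_0$ on $B$.

Let $\Gamma$ be the set of multiples of $\eps/4$ in $(0,1)$. Lift $g\in\cF$ to a partial concept on $\cX\times\Gamma$ whose value at $(x,y)$ is $1$ if $g(x)\ge y+\eps/8$, is $0$ if $g(x)\le y-\eps/8$, and is $*$ otherwise. A shattered set has distinct first coordinates, so it has size at most $d$. The lifted class therefore shatters at most $(1+4N/\eps)^d\le(5N/\eps)^d$ sets.

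Consider a node $(f,T)$ and an index $r<R$. At $x_r$, the leaves below child $r$ are within $\eps/4$ of $g_r(x_r)$, and the leaves below later children are within $\eps/4$ of $f(x_r)$. The gap between the two groups exceeds $\eps/2$. So for some $y\in\Gamma$, one group has value $0$ at $(x_r,y)$ and the other has value $1$. Applying \eqref{eq:split} repeatedly shows that the lifted leaves shatter at least $R^t>(5N/\eps)^d$ sets, a contradiction.

(b) Put $D=\lceil2\eps/\alpha\rceil$, $\ell=\lceil D/\lfloor d/3\rfloor\rceil$ and $q=\lfloor N^{1/\ell}\rfloor$. Then $\ell\le D\le3\eps/\alpha$ and $\ell\le16\eps/(\alpha d)$. It suffices to exclude isolating certificates of size at most $q-D-\ell$, so we may assume $q\ge D+\ell$.

Identify $q^\ell$ points of $\cX$ with the words of length $\ell$ over an alphabet of size $q$. For each word $w$ of $D+\ell-1$ \emph{distinct} letters, define
\[
f_w(x)=\begin{cases}2\eps j/D&\text{if $x$ is the window }w_j\cdots w_{j+\ell-1},\ 1\le j\le D,\\0&\text{otherwise.}\end{cases}
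\]
Let $\cF$ consist of all the functions $f_w$.

\emph{No function is isolated.} Fix $w$ and a set $T$ with $|T|\le q-D-\ell$. Choose a letter $a$ that does not occur in $w$ and does not end any word in $T$. Form $w'$ by deleting the first letter of $w$ and appending $a$. The value of every window of $w$ drops by $2\eps/D\le\alpha$. The only other change is at the new window, which is outside $T$ and whose value rises from $0$ to $2\eps$. So $(f_w,T,\alpha)$ is not $\eps$-isolating.

\emph{The dimension is at most $d$.} Let $A$ be $\gamma$-shattered, with $\gamma>0$. Call a function high or low at a point of $A$ if it is at least $\gamma$ above or below the witness. High values are positive. Some $f_w$ is high on all of $A$, so $A$ consists of windows of $w$.

Suppose four of them, $x_1,\dots,x_4$, start at positions $p_1<p_2<p_3<p_4\le p_1+\ell-1$. Then $x_1$ and $x_4$ share a letter. If $f_{w'}$ is high at both, this letter fixes their relative position in $w'$, because the letters of $w'$ are distinct. So $w'$ contains all of $w_{p_1}\cdots w_{p_4+\ell-1}$, and
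\[
f_{w'}(x_3)-f_{w'}(x_2)=2\eps(p_3-p_2)/D .
\]
This difference does not depend on $w'$. Hence the patterns (high, high, low, high) and (high, low, high, high) cannot both occur. It follows that any $\ell$ consecutive positions contain the starts of at most three members of $A$, and $|A|\le3\lceil D/\ell\rceil\le d$.
\end{proof}

\begin{remark}
Part (a) can be combined with boosting. By Lemma~\ref{lem:interp}, some $B$ of size at most $M$ has the property that every function near on $B$ is far on a set of $\mu$-mass at most $\delta$. Otherwise, a violating function would be far at $t$ entries of $A$ with probability above $1/2$. Starting from $f_0=\fs$ and this $B$, part (a) gives an $\eps$-isolating certificate that is $(2\eps,\delta)$-weak. Algorithm~\ref{alg} can use these certificates in place of those of Lemma~\ref{lem:weak}.
\end{remark}

\section{Open Problems}\label{sec:open}
Our bounds measure the domain by its cardinality. The compression schemes of \cite{MY,AHKS} replace $n$ by the dual dimension, and it is natural to ask for the same here.

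\paragraph{Open Problem: Certifying with Primal Times Dual Dimension.}
On a finite domain, does every target in a class of VC dimension $d$ and dual VC dimension $d^*$ have majority certificates of total size $O(dd^*)$?

By Remark~\ref{rem:dual}, this would be optimal. The usual sparsification does not apply directly, since the dual dimension of the class need not control the unsafe sets.

\paragraph{Open Problem: Logarithmic Factors for the Mean.}
Theorem~\ref{thm:upper}(b) and Corollary~\ref{cor:mean} differ by a factor of $\log^3(1/\eps)$. What is the exact order of the total size?

\appendix
\section{Auxiliary Proofs for Section~\ref{sec:upper}}\label{app}

\paragraph{Disambiguation.}
The following lemma is due to Alon, Hanneke, Holzman and Moran \cite{AHHM}. We repeat their argument to record the dependence on $|Z|/d$.

\begin{lemma}\label{lem:disamb}
Let $\cH\subseteq\{0,1,*\}^Z$ have VC dimension at most $d$, where $1\le d\le|Z|$. There is a set $\bar\cH\subseteq\{0,1\}^Z$ with $\log|\bar\cH|\le d\log^2(e|Z|/d)$ such that every $h\in\cH$ agrees with some member of $\bar\cH$ at all points where $h\ne*$.
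\end{lemma}

\begin{proof}
Given $h\in\cH$, scan $Z$ in a fixed order while maintaining a subclass $\cG\ni h$, initially $\cH$. At $z$, let $b$ be the bit that maximizes $\sh(\cG_{z=b})$, with ties going to $0$. If $h(z)=1-b$, write $1-b$, mark $z$, and replace $\cG$ by $\cG_{z=1-b}$. Otherwise write $b$ and keep $\cG$.

The written string agrees with $h$ wherever $h\ne*$, and it is determined by the set of marked points. By \eqref{eq:split}, each mark at least halves $\sh(\cG)$, which starts at no more than $(e|Z|/d)^d$ and never falls below $1$. So there are at most $r=d\log(e|Z|/d)$ marks. Since $r\ge d$, the number of subsets of $Z$ of size at most $r$ is at most $(e|Z|/d)^r$.
\end{proof}

\paragraph{Interpolation with cut-offs that follow the target.}
\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Draw $M$ pairs of independent points from $\mu$. In each pair, let a fair coin decide which point goes to $A$ and which to $B$. Condition on the $2M$ points, and let $Z$ be the set of their positions.

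For a sign $\sigma\in\{-1,1\}$, map $f\in\cF$ to the partial concept on $Z$ that equals $1$ where $\sigma(f-\fs)\ge3\eps/4$, equals $0$ where $\sigma(f-\fs)\le\eps/4$, and equals $*$ elsewhere. Positions shattered by this partial class carry distinct points, and these points are $\eps/4$-shattered by $\cF$ with witness $\fs+\sigma\eps/2$. So Lemma~\ref{lem:disamb} applies. Since $2eM/d\le2^{16}/\delta^3$, it gives a set $\bar\cH^\sigma$ with
\[
\log|\bar\cH^\sigma|\le361\,d\log^2(1/\delta)\le t/2-3 .
\]

Suppose some $f$ is near on $B$ and far at $t$ entries of $A$. Then for one of the two signs, a member of $\bar\cH^\sigma$ vanishes on $B$ and has at least $t/2$ ones on $A$. For a fixed string, this event prescribes at least $t/2$ of the coins, so it has probability at most $2^{-t/2}$. A union bound gives total probability at most $2\cdot2^{t/2-3}\cdot2^{-t/2}=1/4$.
\end{proof}

\end{document}
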